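# When Does a Secret Energy Budget Help a Jammer? A Sharp Storage Threshold for Real-Time Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the jamming game of Xiao and Sun, a system minimizes its age of information by water-filling, at a level determined by the attacker's energy budget. We ask whether the attacker gains by keeping that budget secret. The maximum jamming time is known and normalized to one, and the budget lies in a known interval $[p_0,p_1]\subset(0,1)$. The attacker is adaptive, knows the horizon $T$, and can save energy with efficiency $\eta$ in a battery of unlimited capacity. We prove that the minimax regret in cumulative age, relative to the equilibrium with a public budget, is of order $\ln T+[(\eta-\eta^*)^+]^2\,T$, where

$$\eta^*=1-\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}\cdot\frac{\sqrt{p_1}-\sqrt{p_0}}{\sqrt{p_1}+\sqrt{p_0}}.$$

Up to and including this threshold, one deterministic policy asymptotically secures the equilibrium age for all budgets in the interval. Above it, no policy does so in the worst case, because a strong attacker can feign weakness and spend its savings in a burst.

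## I. Introduction

Monitors and networked controllers act on the last status update they have received, so an adversary can harm them simply by making updates late. Lateness is commonly measured by the *age of information* [1], the time since the newest delivered update was generated. Sending at every opportunity does not in general minimize the average age, and it can be better to wait [2].

Xiao and Sun [3] studied such waiting as a defense. In their game, an attacker jams the channel after each update for an independent and identically distributed (i.i.d.) time, subject to a maximum and to an energy budget on the mean. At equilibrium, the attacker jams either for the maximum time or not at all. The system transmits once the channel is free and the age has reached a *water level*, which is an explicit function of the budget.

This defense requires a number that the attacker has no reason to disclose. The system can estimate it, but the attacker supplies the data. A strong attacker can pretend to be weak, draw the water level down, and later spend the energy it saved. *Is the budget a secret worth keeping?*

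We answer this question for an adaptive attacker that knows the horizon $T$ and has a lossy battery of unlimited capacity. The system knows the maximum jamming time and an interval containing the budget. Our contributions are as follows.

- We find the critical storage efficiency $\eta^*$ in closed form. For $\eta\le\eta^*$, ignorance of the budget costs $\Theta(\ln T)$ in cumulative age, the same order as against i.i.d. jamming.
- For $\eta>\eta^*$, we prove that the cost is $\Theta(\ln T+(\eta-\eta^*)^2T)$, uniformly in $\eta$.
- We show that the threshold is unchanged when energy is charged exactly, through a fixed lossless buffer, rather than in expectation. In that model a moving-average policy has regret $O(\sqrt T)$ on every sample path for $\eta\le\eta^*$.

## II. Related Works

Age games against jammers include [3]–[6]. In these works the attacker's resources are part of the known model, as they are in the repeated games against budgeted adversaries of [7].

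The closest results on learning a water level are [8] and [9]. Tang et al. [9] proved that logarithmic regret is minimax optimal for bounded i.i.d. delays, and [10] adds change detection for piecewise stationary delays. There the delays do not react to the learner. We obtain logarithmic regret, relative to the equilibrium age, against an opponent that reacts and saves energy, and we determine exactly when this is possible.

The closest game-theoretic work is by Mannor and Shimkin [11]. They showed that no-regret strategies need not exist when stage durations vary, and they analyzed best responses to calibrated forecasts. Our two-phase attack exploits the obstruction they identified. Our contribution is to locate the efficiency at which it appears in the jamming game, with tight rates on both sides.

We use the defensive forecasting method of Vovk, Takemura and Shafer [12], which is related to weak calibration [13]. Moving averages were studied as calibrated forecasts in [14]. Our storage models are adapted from work on energy-harvesting transmitters [15], [16].

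## III. System Model and Problem Formulation

### A. System Model

We keep the dynamics of [3] and take the maximum jamming time as the unit of time. In stage $n$, the attacker jams for $A_n\in[0,1]$. The system observes $A_n$, waits a further $D_n\ge0$, and delivers an update instantly. Put $X_n=A_n+D_n$, $S_0=0$ and $S_n=S_{n-1}+X_n$. The age is $\Delta(t)=t-S_{n-1}$ for $t\in[S_{n-1},S_n)$.

*Water-filling at level $b_n$* means $X_n=\max\{A_n,b_n\}$. For a public budget $p$, called $A^{\rm avg}$ in [3], the equilibrium level is [3, Theorem 1]

$$\beta(p)=\frac{\sqrt p}{1+\sqrt p}.\tag{1}$$

This is also the equilibrium average age.

Our attacker chooses the distribution of $A_n$ using the entire past. Let $\mathcal F_{n-1}$ contain everything determined before $A_n$ is drawn. As in [3], energy is charged in expectation, so stage $n$ costs $q_n=\mathbb E[A_n\mid\mathcal F_{n-1}]$.

**Assumption 1.** The attacker receives $p$ units of energy per stage and stores a fraction $\eta\in[0,1]$ of any surplus. That is, $B_0=0$ and, almost surely,

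$$B_n=B_{n-1}+\eta(p-q_n)^+-(q_n-p)^+\ge0\quad\text{for all }n.\tag{2}$$

Let $\Sigma(p,\eta)$ be the set of such attackers. It grows with $\eta$ and contains all the attackers of [3] with budget $p$.

### B. Game Formulation

The system knows only that $p\in P=[p_0,p_1]$, where $0<p_0<p_1<1$. It may use any causal, possibly randomized, policy $\pi$ that ensures $S_n\to\infty$ almost surely. Both players may use $P$, $\eta$ and $T$.

**Definition 1 (Regret).** The regret of $\pi$ at budget $p$ and the minimax regret are

$$R_T(\pi,p,\eta)=\sup_{\Sigma(p,\eta)}\mathbb E\int_0^T[\Delta(t)-\beta(p)]\,dt,\qquad R_T^*(\eta)=\inf_\pi\sup_{p\in P}R_T(\pi,p,\eta).\tag{3}$$

Throughout, $T\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $P$ and may change from line to line. Numbered constants stay fixed.

## IV. Main Result

### A. Public Budget

We first check that $\beta(p)$ remains the right benchmark. Storage alone does not help the attacker.

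**Lemma 1.** For all $p\in P$ and $\eta\in[0,1]$, water-filling at level $\beta(p)$ has $R_T(\pi,p,\eta)\le1$, and every policy has $R_T(\pi,p,\eta)\ge-1$.

*Proof.* See Section V-A. ∎

### B. Secret Budget

**Theorem 1.** Under Assumption 1, let

$$\eta^*=1-\frac{1-\sqrt{p_0}}{1+\sqrt{p_0}}\cdot\frac{\sqrt{p_1}-\sqrt{p_0}}{\sqrt{p_1}+\sqrt{p_0}},\qquad \epsilon=(\eta-\eta^*)^+.\tag{4}$$

There is $T_0$, depending only on $P$, such that for all $T\ge T_0$ and $\eta\in[0,1]$,

$$c\,(\ln T+\epsilon^2T)\le R_T^*(\eta)\le C\,(\ln T+\epsilon^2T).\tag{5}$$

For $\eta\le\eta^*$, the upper bound is attained by a deterministic policy that depends only on $P$.

*Proof.* See Sections V-B and V-C. ∎

To interpret the threshold, write $g_i=\beta(p_i)$. Since $(g_1-g_0)/(1-g_1)=(\sqrt{p_1}-\sqrt{p_0})/(1+\sqrt{p_0})$, the definition of $\eta^*$ is equivalent to

$$\Gamma\triangleq(1-p_0)(g_1-g_0)^2=(1-\eta^*)(1-g_1)^2(p_1-p_0).\tag{6}$$

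Suppose the strongest attacker imitates the weakest. To do well against the weakest, the system must use level $g_0$. Against the strongest, this mistake costs $\Gamma/2$ per stage. Meanwhile the attacker loses $(1-\eta)(p_1-p_0)$ units of energy per stage in storage, and each unit is worth $(1-g_1)^2/2$ in regret. By (6), the two effects balance at $\eta^*$. The harder half of the theorem is that one policy withstands all other attacks, at all intermediate budgets, up to this same efficiency.

### C. Exact Energy Accounting

The threshold does not rely on charging energy in expectation. Suppose instead that the attacker pays the realized $A_n$ from a lossless buffer of capacity $2K$, $K\ge1$, which starts half full. In stage $n$ it moves $e_n\ge0$ into the buffer. We require (2) with $e_n$ in place of $q_n$, and

$$\Big|\sum_{i\le n}(A_i-e_i)\Big|\le K\quad\text{for all }n.\tag{7}$$

For $q\in[0,1]$, let $\bar q$ be the point of $P$ nearest to $q$, and put $\bar\beta(q)=\beta(\bar q)$.

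**Theorem 2.** In this model, if $\eta\le\eta^*$, then water-filling at the levels $\bar\beta(\hat q_n)$, with

$$\hat q_1=p_0,\qquad \hat q_{n+1}=\hat q_n+T^{-1/2}(A_n-\hat q_n),\tag{8}$$

gives $\int_0^T\Delta\,dt\le\beta(p)T+CK\sqrt T$ for every $p\in P$ and every feasible sample path. If $\eta>\eta^*$, the minimax regret is at least $c\epsilon^2T-C$.

*Proof.* See Section V-D. ∎

## V. Proof of Main Result

We first express regret as a sum over stages. For the upper bound, we then assign the attacker's energy a price that depends on a forecast of the next jam. For the lower bound, we analyze i.i.d. attacks and the imitation described above.

### A. Stage Costs

Fix $p$ and write $g=\beta(p)$. Then $0<g<1/2$, $g^2=p(1-g)^2$, and $1-2g=(1-p)(1-g)^2$.

Let $N=\min\{n:S_n\ge T\}$. Call a policy *trimmed* if $X_N\le1$ or $S_N=T$ on every path. Water-filling at levels at most one is trimmed. Any other policy can be trimmed by replacing $X_N$ with $\max\{A_N,T-S_{N-1}\}$, which leaves the age on $[0,T)$ unchanged. We therefore consider only trimmed policies. With $\ell_p(x)=x^2-2gx$, they satisfy

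$$\Big|2\int_0^T(\Delta-g)\,dt-\sum_{n\le N}\ell_p(X_n)\Big|\le2.\tag{9}$$

Define

$$\psi_p(a,b)=a-p+(1-a)\Big(\frac{b-g}{1-g}\Big)^2.\tag{10}$$

**Lemma 2.** For $a,b\in[0,1]$, we have $\ell_p(\max\{a,b\})\le(1-g)^2\psi_p(a,b)$. For $a\in\{0,1\}$ and $x\ge a$, we have $\ell_p(x)\ge(1-g)^2\psi_p(a,\min\{x,1\})$.

*Proof.* Expanding gives $(1-g)^2\psi_p(a,b)=(1-a)\ell_p(b)+a\ell_p(1)$. Also $\max\{a,b\}=(1-t)b+t$ for some $t\in[0,a]$. The first claim follows from convexity and $\ell_p(b)\le\ell_p(1)$. The second holds because $\ell_p$ increases on $[1,\infty)$. ∎

We use the battery constraint as follows. If $\Lambda>0$ and $\eta\Lambda\le\mu_n\le\Lambda$, then $\mu_n(q_n-p)\le\Lambda(B_{n-1}-B_n)$, and so

$$\sum_{n\le N}\mu_n(q_n-p)\le0.\tag{11}$$

Suppose also that $\mu_n$ is $\mathcal F_{n-1}$-measurable and $N$ is bounded. Since $\{N\ge n\}\in\mathcal F_{n-1}$, it follows that

$$\mathbb E\sum_{n\le N}\mu_n(A_n-p)\le0.\tag{12}$$

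As $\psi_p(a,g)=a-p$, the first claim of Lemma 1 follows from (9), Lemma 2, and (12) with $\mu_n=\Lambda=1$.

Now let the $A_n$ be i.i.d. Bernoulli$(p)$, and put $x_n=\min\{X_n,1\}$. Then $\mathbb EN<\infty$, and Wald's identity gives $\mathbb E\sum_{n\le N}(A_n-p)=0$. By (9) and Lemma 2,

$$2R_T(\pi,p,\eta)+2\ge\mathbb E\sum_{n\le N}(1-A_n)(x_n-g)^2.\tag{13}$$

This proves the second claim of Lemma 1.

### B. Sampling Policy

Since $\Sigma(p,\eta)$ grows with $\eta$, we may assume $\eta=\eta^*+\epsilon$. Let $p_*=(p_0+p_1)/2$, and define the ramps

$$\theta(p)=\frac{(p-p_*)^+}{p_1-p_*},\qquad \chi(q)=\frac{(p_*-\bar q)^+}{p_*-p_0}.$$

Their product equals one when the budget is $p_1$ and the forecast is $p_0$, which is the critical situation.

**Lemma 3 (Prices).** There are $\epsilon_0,c_0>0$, depending only on $P$, with the following property. For each $\epsilon\in[0,\epsilon_0]$, there are numbers $\Lambda_p\ge1$, a number $\nu^*$ with $|\nu^*|\le C$, and functions $\mu,u$ on $P\times[0,1]$ that are bounded by $C$ and $C$-Lipschitz. They satisfy $\eta\Lambda_p\le\mu(p,q)\le\Lambda_p$ and, for all $a\in[0,1]$,

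$$\psi_p(a,\bar\beta(q))\le\mu\cdot(a-p)+(u+\nu^*\theta\chi)(a-q)-c_0u^2-c_0[(\bar q-p)^+]^2+C\epsilon\theta\chi,\tag{14}$$

where the functions are evaluated at $(p,q)$.

*Proof.* See Appendix A. ∎

The first term on the right of (14) is controlled by (12). The second is a forecast error. Given forecasts $\hat q_n\in[0,1]$, write

$$\xi_n=A_n-\hat q_n,\quad\chi_n=\chi(\hat q_n),\quad U_n=\sum_{i\le n}\chi_i,\quad Y_n=\sum_{i\le n}\chi_i\xi_i.$$

**Lemma 4 (Forecasts).** One can choose $\hat q_n$ as a deterministic function of $A_1,\dots,A_{n-1}$ so that, for all jamming sequences, all $n\ge1$ and all $p\in P$,

$$Y_n^2\le1+U_n,\qquad\sum_{i\le n}\big[u(p,\hat q_i)\xi_i-c_0u(p,\hat q_i)^2\big]\le C\ln(n+1).$$

*Proof.* See Appendix B. ∎

The error $Y_n$ may still be of order $\sqrt n$. To cancel it, the system adds a small margin whenever the forecast is low. Our policy is water-filling at

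$$b_n=\bar\beta(\hat q_n)+\delta_n,\qquad\delta_n=H\chi_n\Big(\epsilon+\frac1{\sqrt{16H^2+U_n}}\Big).\tag{15}$$

The margin gives a first-order gain against a disguised strong attacker, at a second-order cost against a weak one.

**Lemma 5.** There is $H\ge1$, depending only on $P$, such that the following holds for $\epsilon\le\epsilon_1\triangleq\min\{\epsilon_0,1/(4H)\}$. The levels (15) lie in $[g_0,1]$, and for all jamming sequences, all $n\ge1$ and all $p\in P$,

$$\sum_{i\le n}\psi_p(A_i,b_i)\le\sum_{i\le n}\mu(p,\hat q_i)(A_i-p)+C[\ln(n+1)+\epsilon^2n].$$

*Proof.* See Appendix C. ∎

Under this policy, $N\le T/g_0+1$. Apply Lemma 5 at $n=N$, and use (9), Lemma 2 and (12). This gives the upper bound in (5) for $\epsilon\le\epsilon_1$. When $\epsilon=0$, the policy depends only on $P$. For $\epsilon>\epsilon_1$, the constant level $g_0$ gives $\Delta\le1$, so its regret is at most $T\le\epsilon_1^{-2}\epsilon^2T$.

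### C. Jamming Strategies

Fix a policy and let $R=\sup_{p\in P}R_T(\pi,p,\eta)$.

**Lemma 6.** For every $\eta$, we have $R\ge c\ln T-C$.

*Proof.* See Appendix D. ∎

**Lemma 7.** For $\eta>\eta^*$, we have $R\ge c\epsilon^2T-C$.

*Proof.* See Appendix E. ∎

Together these give $R\ge c(\ln T+\epsilon^2T)-C$. For $T\ge T_0$, the logarithm absorbs the additive constant. Theorem 1 is proved.

### D. Proof of Theorem 2

Let $\eta\le\eta^*$ and $\gamma=T^{-1/2}$. Use Lemma 3 with $\epsilon=0$, and write $\nu=u+\nu^*\theta\chi$ and $\mu_n=\mu(p,\hat q_n)$. Then

$$\psi_p(A_n,\bar\beta(\hat q_n))\le\mu_n(e_n-p)+\mu_n(A_n-e_n)+\nu(p,\hat q_n)\xi_n.$$

Sum over $n\le N$, where $N\le T/g_0+1$. The first sum is nonpositive by (11), with $e_n$ in place of $q_n$. Since $|\mu_{n+1}-\mu_n|\le C\gamma$, summation by parts and (7) bound the second by $CK(1+\gamma N)$. For the third, let $V$ be an antiderivative of $\nu(p,\cdot)$. By (8),

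$$\gamma\,\nu(p,\hat q_n)\xi_n\le V(\hat q_{n+1})-V(\hat q_n)+C\gamma^2,$$

so that sum is at most $C(1/\gamma+\gamma N)$. Now (9) and Lemma 2 give the upper bound. The lower bound is proved at the end of Appendix E.

## VI. Numerical Example

Let $p_1=1/4$, so that $\beta(p_1)=1/3$. The threshold (4) falls as the range of possible budgets widens.

| $p_0$ | 0.16 | 0.09 | 0.04 | 0.01 |
|---|---|---|---|---|
| $\eta^*$ | 20/21 | 45/52 | 5/7 | 5/11 |

Take $p_0=0.04$, and suppose the system answers the imitation with level $\beta(p_0)=1/6$. An imitation stage has mean length $1/5$ and mean cumulative age $1/30$. It finances $7\eta/25$ later jams of full length. The imitation and the burst together therefore give the limiting average age

$$\frac{1/30+7\eta/50}{1/5+7\eta/25}=\frac{5+21\eta}{30+42\eta}.$$

This is about $0.304$ at $\eta=1/2$, exactly $1/3$ at $\eta=5/7$, and about $0.361$ at $\eta=1$.

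## VII. Conclusion

In our model, a secret budget costs the system a nonvanishing amount of worst-case average age exactly when the storage efficiency exceeds $\eta^*$. Up to the threshold, an adaptive attacker causes the same order of regret as an i.i.d. one. Beyond it, the cost per unit time is of order $(\eta-\eta^*)^2$. The threshold is exact, but we have not determined the best constants in (5).

## Appendix

### A. Proof of Lemma 3

*Step 1: The break-even price.* Put

$$d(p,q)=\Big(\frac{\bar\beta(q)-g}{1-g}\Big)^2=\frac{(\sqrt{\bar q}-\sqrt p)^2}{(1+\sqrt{\bar q})^2},\qquad m(p,q)=1+\frac{(1-q)\,d(p,q)}{q-p},$$

with $m(p,p)=1$. For any $\mu$, rearranging (10) gives

$$\psi_p(a,\bar\beta(q))=\mu\cdot(a-p)+\nu\cdot(a-q)-s,\qquad \nu=1-d-\mu,\quad s=(\mu-m)(q-p).\tag{16}$$

Let $z(p)=1-2\beta(p)=(1-\sqrt p)/(1+\sqrt p)$. Abbreviate $z=z(p)$, $z_i=z(p_i)$ and $y=z(\bar q)$. For $q\in P$,

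$$m(p,q)=1+y\,\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p}=1+\frac{y(z-y)}{1-yz}=\frac{1-y^2}{1-yz}.\tag{17}$$

For $q\notin P$, we have $m(p,q)-1=\omega\,[m(p,\bar q)-1]$, where

$$0\le\omega=\frac{(1-q)(\bar q-p)}{(1-\bar q)(q-p)}=1-\frac{(1-p)(q-\bar q)}{(1-\bar q)(q-p)}\le1-(1-p_1)|q-\bar q|.\tag{18}$$

In particular, $\eta^*=m(p_1,p_0)=(1-z_0^2)/(1-z_0z_1)$, and for all $q$,

$$|m(p,q)-1|\le|q-p|/(4p_0).\tag{19}$$

*Step 2: The range of prices.* Set $h_p=z_0(z-z_1)/(1-z_0z)$. Then $c(p_1-p)\le h_p\le C(p_1-p)$, and (17) gives $m(p,p_0)=\eta^*(1+h_p)$. Define $\tau$ and $\Lambda_p$ by

$$1-2\tau=\max_{z_1\le v\le z_0}\frac v{z_0}\cdot\frac{z_0-v}{z_0-z_1},\qquad\Lambda_p=1+(1-\tau)h_p.$$

The two factors lie in $[0,1]$ and are never both one, so $0<\tau\le1/2$.

If $q\ge p$, then $z_1\le y\le z\le z_0$. Hence $z-y\le(z-z_1)(z_0-y)/(z_0-z_1)$ and $1-yz\ge1-z_0z$. By (17) and (18), $m-1\le(1-2\tau)h_p$. Thus

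$$\Lambda_p-m(p,q)\ge\tau h_p\ge c(p_1-p)\qquad(q\ge p).\tag{20}$$

If $q\le p$, then

$$1-m(p,q)\le(1-c|q-p_0|)\,[1-m(p,p_0)].$$

For $q<p_0$ this is (18). For $q\ge p_0$ it follows from the first expression in (17), because $y/z_0\le1-c(q-p_0)$ and $(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$ decreases in $q$. Moreover, $1-m(p,p_0)\ge c(p-p_0)$ and $m(p,p_0)-\eta^*\Lambda_p=\eta^*\tau h_p$. With $r=(p_1-p)+|q-p_0|$, we obtain

$$m(p,q)-\eta^*\Lambda_p\ge c\big[(p_1-p)+|q-p_0|(p-p_0)\big]\ge c_1r\qquad(q\le p).\tag{21}$$

The last step holds because the bracket is at least $p_1-p$ and at least $(p_1-p_0)|q-p_0|$.

*Step 3: The price.* Taking $q=p$ in (21) gives $\eta^*\Lambda_p\le1-c$. Hence $\eta\Lambda_p\le1$ if $\epsilon_0$ is small. Let $\mu(p,q)$ be the point of $[\eta\Lambda_p,\Lambda_p]$ nearest to

$$1+\Big(1+\frac1{4p_0}\Big)(q-p).$$

With $\nu$ as in (16), set $\nu^*=\nu(p_1,p_0)$ and $u=\nu-\nu^*\theta\chi$. These functions are bounded and Lipschitz, uniformly in $\epsilon$. Note that $\theta\chi=0$ when $q\ge p$, and that $u$ vanishes on the diagonal $q=p$ and at $(p_1,p_0)$. By (16), it remains to show

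$$s\ge c_0u^2+c_0[(\bar q-p)^+]^2-C\epsilon\theta\chi.\tag{22}$$

Suppose $q\ge p$, so that $\bar q-p=\min\{q-p,p_1-p\}$. By (19) and (20), $\mu-m\ge\min\{q-p,c(p_1-p)\}$. Hence $s\ge c(\bar q-p)^2$. Also $|u|=d+\mu-1\le C(\bar q-p)$. This gives (22).

Suppose $q<p$, so that $(\bar q-p)^+=0$. Put $\rho=\min\{r,p-q\}$. The zeros of $u$ and its Lipschitz bound give $|u|\le C\rho$. By (19) and (21),

$$m-\mu\ge\min\{p-q,\ c_1r-\epsilon\Lambda_p\}.$$

If $c_1r\ge2\epsilon\Lambda_p$, then $s\ge c\rho^2\ge cu^2$. Otherwise $r\le C\epsilon$, and so $\theta\chi\ge1/2$ for small $\epsilon_0$. In that case $s\ge-C\epsilon$ and $u^2\le C\epsilon$, which again gives (22). ∎

### B. Proof of Lemma 4

We apply the method of [12] to a sum of two potentials. Fix $0<\kappa\le\min\{c_0,1\}$, depending only on $P$, with $\kappa|u|\le1/2$. Let $\langle\cdot\rangle$ denote the uniform average over $p\in P$, and put

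$$W_n(p)=\prod_{i\le n}[1+\kappa u(p,\hat q_i)\xi_i],\qquad G_n(q)=\kappa\langle W_{n-1}\,u(\cdot,q)\rangle+2Y_{n-1}\chi(q).$$

The function $G_n$ is continuous and is known before stage $n$. Let $\hat q_n$ be its smallest zero in $[0,1]$. If there is none, take $\hat q_n=1$ when $G_n>0$ and $\hat q_n=0$ when $G_n<0$. In every case, $G_n(\hat q_n)\xi_n\le0$.

The increment of $\langle W_n\rangle+Y_n^2$ is $G_n(\hat q_n)\xi_n+\chi_n^2\xi_n^2\le\chi_n$. Therefore

$$\langle W_n\rangle+Y_n^2\le1+U_n\le1+n.$$

Since $W_n>0$, the first claim follows.

The function $\ln W_n$ is $Cn$-Lipschitz. Averaging $W_n$ over a subinterval of $P$ of length $(p_1-p_0)/n$ containing $p$ gives $W_n(p)\le Cn(n+1)$. The second claim follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $\xi_i^2\le1$ and $\kappa\le c_0$. ∎

### C. Proof of Lemma 5

Since $H\epsilon\le1/4$, we have $0\le\delta_n\le1/2$, and so $b_n\in[g_0,1]$. For a forecast $q$ with margin $\delta$,

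$$\begin{aligned}\psi_p(a,\bar\beta(q)+\delta)-\psi_p(a,\bar\beta(q))&=\frac{1-a}{(1-g)^2}\big[2\delta(\bar\beta(q)-g)+\delta^2\big]\\&\le c_0[(\bar q-p)^+]^2+C\delta^2-c_2\theta(p)(1-a)\delta.\end{aligned}$$

For $p\le p_*$, this follows from $\theta(p)=0$, the bound $\bar\beta(q)-g\le C(\bar q-p)^+$, and the AM–GM inequality. For $p>p_*$, a positive margin requires $q<p_*$, and then $\bar\beta(q)-g\le\beta(p_*)-\beta(p)\le-c\theta(p)$.

Add this inequality to (14), sum over stages, and apply Lemma 4. We get

$$\sum_{i\le n}\big[\psi_p(A_i,b_i)-\mu(p,\hat q_i)(A_i-p)\big]\le C\ln(n+1)+C\sum_{i\le n}\delta_i^2+\theta(p)J_n,\tag{23}$$

where

$$J_n=C_2(|Y_n|+\epsilon U_n)-c_2\sum_{i\le n}(1-A_i)\delta_i$$

and $c_2,C_2$ do not depend on $H$.

Since $\chi_i>0$ implies $\hat q_i<p_1$,

$$\sum_{i\le n}\chi_i(1-A_i)\ge(1-p_1)U_n-|Y_n|\ge\frac{1-p_1}2U_n-C,$$

where we used $|Y_n|\le\sqrt{1+U_n}$. The factor multiplying $\chi_i$ in (15) is nonincreasing in $i$ and is at most $1/2$. Also

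$$\frac{U_n}{\sqrt{16H^2+U_n}}\ge\sqrt{16H^2+U_n}-4H\ge|Y_n|-4H.$$

It follows that

$$\sum_{i\le n}(1-A_i)\delta_i\ge\frac{H(1-p_1)}2\,(\epsilon U_n+|Y_n|-4H)-C.$$

Choose $H\ge1$ with $c_2H(1-p_1)/2\ge C_2$. Then $J_n\le C$. Finally,

$$\sum_{i\le n}\delta_i^2\le2H^2\Big(\epsilon^2n+\sum_{i\le n}\frac{\chi_i}{1+U_i}\Big)\le2H^2[\epsilon^2n+\ln(1+n)].$$

Substituting both bounds in (23) proves the lemma. ∎

### D. Proof of Lemma 6

We may assume $R\le T/2$. Then every feasible attacker satisfies

$$\mathbb E\int_0^T\Delta\,dt\le T.\tag{24}$$

Let the $A_n$ be i.i.d. Bernoulli$(p)$. On $\{N<n\}$, the Cauchy–Schwarz inequality gives $\int_0^T\Delta\,dt\ge T^2/(2n)$. Hence $\Pr(N<n)\le2n/T$.

Represent the policy's randomness by an independent seed. If $N\ge n$, let $\tilde x_n$ be the value that $x_n$ takes when $A_n=0$. Otherwise let $\tilde x_n=0$. Then $\tilde x_n\in[0,1]$ depends only on the seed and $A_1,\dots,A_{n-1}$. By (13),

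$$2R+2\ge\sum_{n\le\sqrt T}\Big[(1-p_1)\,\mathbb E(\tilde x_n-g)^2-\frac{2n}T\Big].\tag{25}$$

Give $g\in[g_0,g_1]$ the prior density $f\propto(g-g_0)^2(g_1-g)^2$. The van Trees inequality [17] states that any estimator of $g$ from $k$ observations has prior-averaged mean square error at least $(k\bar I+\int f'^2/f)^{-1}$. Here $\bar I$ is the prior-averaged Fisher information of one Bernoulli$(g^2/(1-g)^2)$ observation. Both $\bar I$ and the integral are finite.

Applied conditionally on the seed, this shows that the prior average of $\mathbb E(\tilde x_n-g)^2$ is at least $c/n$. Averaging (25) over the prior gives $R\ge c\ln T-C$. ∎

### E. Proof of Lemma 7

Again assume $R\le T/2$. Put

$$\lambda=\frac{\eta(p_1-p_0)}{1-p_1},\qquad M=\min\{n:S_n+\lambda n\ge T\}\le N.$$

The *weak* attacker has budget $p_0$ and draws i.i.d. Bernoulli$(p_0)$ jams. The *strong* attacker has budget $p_1$ and does the same through stage $M$. It then sets $A_n=1$ for $\lfloor\lambda M\rfloor$ stages, and $A_n=0$ afterwards. This is feasible because $B_M=(1-p_1)\lambda M$. The first $M$ stages have the same law under both attackers.

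For the weak attacker, (13) gives

$$2R+C\ge\mathbb E\sum_{n\le M}(1-A_n)(x_n-g_0)^2.\tag{26}$$

For the strong attacker, trimming gives $2\int_0^T\Delta\,dt-T\ge\sum_{n\le N}(X_n^2-X_n)-1$. Stage $M$ contributes at least $-1/4$ to this sum. Each stage of the burst contributes a nonnegative amount. Any later stages lie within $[T-1,T+1]$ and contribute at least $-2$ in total.

By the definition of $M$, we have $T>\sum_{n<M}(X_n+\lambda)$. Multiplying this by $1-2g_1$ and adding it to the previous bound gives

$$2\int_0^T(\Delta-g_1)\,dt\ge\sum_{n<M}\big[\ell_{p_1}(X_n)+(1-2g_1)\lambda\big]-C.$$

Now $(1-2g_1)\lambda=(1-g_1)^2\eta(p_1-p_0)$. Apply Lemma 2 and then insert the bounded $M$-th term:

$$2\int_0^T(\Delta-g_1)\,dt\ge(1-g_1)^2\sum_{n\le M}\big[\psi_{p_1}(A_n,x_n)+\eta(p_1-p_0)\big]-C.$$

Let $w=\epsilon/[2(1-\eta^*)]\in(0,1/2]$, so that $1-\eta=(1-2w)(1-\eta^*)$. Taking expectations, with $\mathbb E\sum_{n\le M}(A_n-p_0)=0$ and (6), yields

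$$2R+C\ge\mathbb E\sum_{n\le M}(1-A_n)(x_n-g_1)^2-(1-2w)\Gamma\,\mathbb EM.\tag{27}$$

For every $x$,

$$(1-w)(x-g_0)^2+w(x-g_1)^2\ge w(1-w)(g_1-g_0)^2.$$

Also $\mathbb E\sum_{n\le M}(1-A_n)=(1-p_0)\mathbb EM$. Adding (26) and (27) with weights $1-w$ and $w$ therefore gives

$$2R+C\ge[w(1-w)-w(1-2w)]\,\Gamma\,\mathbb EM=w^2\Gamma\,\mathbb EM.$$

It remains to bound $\mathbb EM$. Under the weak attacker, the inequality $x\le1+x^2/4$ gives

$$T\le S_M+\lambda M\le(1+\lambda)M+\frac14\sum_{n\le N}X_n^2\le(1+\lambda)M+\frac12\int_0^T\Delta\,dt+\frac12.$$

By (24), $\mathbb EM\ge(T-1)/[2(1+\lambda)]$. Since $\lambda\le C$, Lemma 7 follows.

For the lower bound in Theorem 2, replace the Bernoulli jams by $A_n=\lfloor np_0\rfloor-\lfloor(n-1)p_0\rfloor\in\{0,1\}$, with $e_n=p_0$. The strong attacker takes $e_n=A_n$ after stage $M$. Both attackers satisfy the battery constraint and (7). Randomness of the jams entered (13) and the argument above only through Wald's identity at $N$ and $M$. These times are now bounded, and $|\sum_{i\le n}(A_i-p_0)|\le1$ along the imitated sequence. The same bounds therefore hold with a different additive constant. ∎
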